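# The Exact Price of Preserving the Trace in Covariance Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be a Gaussian sample covariance matrix of order $p$ with $n\ge p\ge2$ degrees of freedom. For each $t\in(0,1]$ we find the exact minimax risk, under Stein's loss and over all covariance matrices, of the estimators whose expected trace is at least $t$ times the population trace. When $p/n\to0$, the best trace-preserving estimator achieves exactly one half of the James–Stein reduction of the maximum risk of $S$. For $n/(n+p-1)\le t\le1$ the bound is attained by an explicit orthogonally equivariant estimator with ordered eigenvalues and trace $t\operatorname{tr}S$. At $t=1$ it is positive definite and its spectrum is majorized by that of $S$, like the isotonized profile likelihood estimator of Banerjee, Monni and Wells.

*Keywords:* covariance matrix, isotonic regression, least favorable prior, majorization, minimax risk, trace constraint.

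## 1. Introduction

Suppose that $nS$ has the Wishart distribution $\mathcal W_p(n,\Sigma)$, with $n\ge p\ge2$ and $\Sigma$ an unknown positive definite matrix. Write $S=H\operatorname{diag}(l)H^T$ with $l_1>\dots>l_p>0$. An estimator is a measurable function $\hat\Sigma$ of $S$ with positive definite values. Its risk $R(\hat\Sigma,\Sigma)$ is the expectation of Stein's loss
$$L(\hat\Sigma,\Sigma)=\operatorname{tr}(\Sigma^{-1}\hat\Sigma)-\log\det(\Sigma^{-1}\hat\Sigma)-p ,$$
and its maximum risk is $\bar R(\hat\Sigma)=\sup_\Sigma R(\hat\Sigma,\Sigma)$.

Banerjee, Monni and Wells [1] derived two estimators from the modified profile likelihood of the eigenvalues. The first, the IMMLE, has positive and ordered eigenvalues that are majorized by $l$, so that its trace is $\operatorname{tr}S$. The authors regard this unbiasedness for the total variance as desirable, but they report that many good estimators have a smaller trace. Their second estimator, the IMPLE, therefore has trace $(1-\kappa/n)\operatorname{tr}S$, with $\kappa$ chosen by resampling. The trace is also preserved by linear shrinkage toward the mean eigenvalue [8] and by the estimator of [2] for $p>n$. We ask how good any estimator subject to such a constraint can be.

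Without a constraint the answer is classical. James and Stein [6] found the minimax risk using Kiefer's invariance theorem [7], and orthogonally equivariant minimax estimators were given by Takemura [15] and Dey and Srinivasan [3]. Least favorable sequences of priors appear in [17, 10], and restrictions on the parameter are treated in [9, 17]. We are not aware of a minimax result for estimators whose trace is constrained.

We compute this minimax risk exactly, for all $n\ge p\ge2$. In the trace-preserving case the answer has a simple description. The James–Stein estimator deflates half of the directions and inflates the other half, and a trace-preserving estimator must give up the entire gain from deflation. This is not what widely separated eigenvalues suggest, since there the largest eigenvalue carries the whole trace and the constraint affects only one direction. The least favorable priors are different: the upper half of the spectrum follows a matrix beta law, and the lower half is negligible beside it.

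Section 2 fixes notation. The constrained minimax risk is given in Section 3, and an estimator attaining it with an exactly prescribed trace is constructed in Section 4. Section 5 compares the bound with the IMMLE and the IMPLE, and Section 6 concludes. Proofs are in the Appendices.

## 2. Triangular estimators and the James–Stein bound

Put
$$Q_i=n+p+1-2i,\qquad q_i=Q_i/n,\qquad h(x)=x-1-\log x .$$
The $q_i$ are decreasing and symmetric about 1. Let $R_S$ be the constant risk of $S$.

Let $S=VV^T$ be the Cholesky decomposition. For positive weights $d_i$, the estimator $\delta_d=V\operatorname{diag}(d)V^T$ has the constant risk
$$R_S+\sum_i(q_id_i-1-\log d_i)=R_{JS}+\sum_i h(q_id_i),\qquad R_{JS}=R_S-\sum_ih(q_i). \tag{1}$$
The choice $d_i=1/q_i$ is minimax among all estimators, so the minimax risk is $R_{JS}$ [6].

For $0\le\kappa<n$, the IMPLE $\hat\Sigma^\kappa$ of [1] has eigenvectors $H$. Its eigenvalues are the decreasing isotonic regression of
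$$\tilde\lambda_i^\kappa=l_i-\frac{l_i}{n}\sum_{j\ne i}\frac{l_j}{l_i-l_j}-\frac\kappa n\,\frac{\operatorname{tr}S}{\operatorname{tr}S^2}\,l_i^2 . \tag{2}$$
The IMMLE is $\hat\Sigma^0$.

## 3. The minimax risk under a trace constraint

For $0<t\le1$ define
$$d_i=\max(t,1/q_i),\qquad R_t=R_{JS}+\sum_{i:\,tq_i>1}h(tq_i),\qquad t_*=\frac n{n+p-1}. \tag{3}$$
By (1), $R_t$ is the risk of $\delta_d$. It equals $R_{JS}$ if and only if $t\le t_*$.

**Proposition 1. (The constrained minimax risk)** *Let $n\ge p\ge2$ and $0<t\le1$.*

*a) Among the estimators with $E\operatorname{tr}\hat\Sigma\ge t\operatorname{tr}\Sigma$ for all $\Sigma$, the smallest value of $\bar R(\hat\Sigma)$ is $R_t$.*

*b) If $t<t_*$ and $E\operatorname{tr}\hat\Sigma\le t\operatorname{tr}\Sigma$ for all $\Sigma$, then $\bar R(\hat\Sigma)\ge R_{JS}+h(tq_1)>R_{JS}$.*

Proposition 1 is proved in Appendix A. No equivariance is assumed.

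**Remark 1.** At $t=1$, the largest possible reduction of the maximum risk is
$$R_S-R_1=\sum_{i:\,q_i<1}h(q_i),$$
against $\sum_i h(q_i)$ without the constraint. Since $h(1-b)>h(1+b)$ for $0<b<1$, the ratio of these two sums exceeds $1/2$. It tends to $1/2$ whenever $p/n\to0$, with $p$ fixed or growing, because $h(1\pm b)\sim b^2/2$ as $b\to0$.

**Remark 2.** Let $k$ be the number of indices with $tq_i>1$. The proof of a) uses only the inequality $E\operatorname{tr}\hat\Sigma\ge t\operatorname{tr}\Sigma_{11}$, where $\Sigma_{11}$ is the leading $k\times k$ block. By Ky Fan's inequality, $\operatorname{tr}\Sigma_{11}$ is at most the sum of the $k$ largest eigenvalues of $\Sigma$. Hence the bound $R_1$ also applies to every estimator that never underestimates, in expectation, the sum of the $\lfloor p/2\rfloor$ largest eigenvalues.

## 4. The Isotonized Trace-Constrained Minimax Estimator (ITME)

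The estimator $\delta_d$ attains $R_t$, but it depends on the coordinates and its trace exceeds $t\operatorname{tr}S$. We now remove both defects without raising the maximum risk.

Let $t_*\le t\le1$. For $\nu\ge1$ put
$$B_0(\nu)=2(\nu^2-1),\qquad B_m(\nu)=2\Big(1-\frac mp\Big)(\nu-m)_+^2\quad(1\le m\le p),$$
and
$$\eta_i(\nu)=B_{i-1}(\nu)-B_i(\nu),\qquad r_i(\nu)=\Big(\frac1{d_i}+\frac{\eta_i(\nu)}n\Big)^{-1}. \tag{4}$$
We show in Appendix B that exactly one $\nu=\nu(l)>1$ satisfies
$$\sum_i r_i(\nu)\,l_i=t\sum_il_i . \tag{5}$$
Let $\hat\lambda$ be the decreasing isotonic regression of $(r_1l_1,\dots,r_pl_p)$ at this $\nu$. The ITME is $\hat\Sigma_t=H\operatorname{diag}(\hat\lambda)H^T$. It is orthogonally and scale equivariant. Computing it requires solving one monotone scalar equation and pooling adjacent violators.

**Proposition 2. (The properties of the ITME)** *Let $n\ge p\ge2$ and $t_*\le t\le1$. Then*

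*a) $\hat\lambda_1\ge\dots\ge\hat\lambda_p>0$;*

*b) $\sum_{i=1}^p\hat\lambda_i=t\sum_{i=1}^pl_i$;*

*c) $\sum_{i=1}^J\hat\lambda_i<t\sum_{i=1}^Jl_i$ for $J=1,\dots,p-1$;*

*d) $\bar R(\hat\Sigma_t)=R_t$.*

Proposition 2 is proved in Appendix B.

**Remark 3.** At $t=1$, parts a)–c) are the three properties established for the IMMLE in [1, Proposition 1]. Thus $R_1$ is the exact limit of what estimators with those properties can achieve. Once the trace is fixed, equivariance, ordering and majorization cost nothing more.

**Remark 4.** Fix $\kappa\in[0,n)$. By Propositions 1 and 2, a minimax estimator with trace $(1-\kappa/n)\operatorname{tr}S$ exists if and only if
$$\kappa=\kappa_*=\frac{n(p-1)}{n+p-1}.$$
For $\kappa\le\kappa_*$, the smallest maximum risk with this trace is $R_{1-\kappa/n}$.

## 5. Risk comparisons

**Proposition 3. (The maximum risk of the IMPLE)** *For $n\ge p\ge2$ and every nonrandom $\kappa\in[0,n)$,*
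$$\bar R(\hat\Sigma^\kappa)\ge R_{JS}+\sum_{i=2}^p h\Big(q_i\Big(1+\frac{i-1}n\Big)\Big).$$

The proof, in Appendix C, uses the infinitely dispersed limit studied by Takemura and Sheena [16].

Call $(R_S-\bar R(\hat\Sigma))/(R_S-R_{JS})$ the efficiency of $\hat\Sigma$. If $p\to\infty$ and $p/n\to0$, then the sum in Proposition 3 and $R_S-R_{JS}$ are both asymptotic to $p^3/(6n^2)$. So the limiting efficiency of the IMMLE and the IMPLE is at most zero.

If $p/n\to\gamma\in(0,1]$, put $I_\pm=\int_0^\gamma h(1\pm b)\,db$. Passing from Riemann sums to integrals, the efficiency of $\hat\Sigma_1$ tends to $I_-/(I_++I_-)$. That of $\hat\Sigma^\kappa$ is asymptotically at most $(\gamma^3/3-2I_+)/(I_++I_-)$. Table 1 includes the two ratios used in the simulations of [1].

Table 1: Limiting efficiency as $p\to\infty$ and $p/n\to\gamma$.

| $\gamma$ | 0 | 0.2 | 0.8 | 1 |
|---|---|---|---|---|
| IMMLE and IMPLE, nonrandom $\kappa$ (upper bound) | 0 | 0.088 | 0.212 | 0.173 |
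| ITME, $t=1$ (best possible with trace $\operatorname{tr}S$) | 0.500 | 0.550 | 0.718 | 0.815 |
| ITME, $t=t_*$ | 1 | 1 | 1 | 1 |

## 6. Conclusions

Under Stein's loss, unbiasedness for the total variance costs exactly $\sum_{q_i>1}h(q_i)$ in maximum risk. This quantifies the empirical observation behind the IMPLE. The ITME shows that the rest of the James–Stein gain is available to estimators with the structural properties of the IMMLE.

These are worst-case statements, and the least favorable matrices are arbitrarily ill-conditioned, so they do not rank the estimators at a given $\Sigma$. For a trace fixed below $t_*\operatorname{tr}S$ we have only the lower bound of Proposition 1b).

## Appendix A

In this Appendix we prove Proposition 1. We attach a Lagrange multiplier to the constraint and apply a version of the Hunt–Stein–Kiefer argument [7], which we prove in the form needed.

Fix $0\le k\le p-1$. Let $\mathcal G$ be the solvable group of matrices
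$$\begin{pmatrix}I_k&0\\ C&T\end{pmatrix},$$
where $T$ is lower triangular with positive diagonal. Each $\Sigma$ is uniquely of the form $g\operatorname{diag}(\Gamma,I)g^T$ with $g\in\mathcal G$ and $\Gamma=\Sigma_{11}$. Likewise,
$$W=nS=v\operatorname{diag}(W_{11},I)v^T,\qquad v=gz,\quad z\in\mathcal G .$$
We give $\Gamma$ a prior distribution. When $k=0$, both $\Gamma$ and $W_{11}$ are absent.

The law of $(\Gamma,W_{11},z)$ does not depend on $g$. Given $(\Gamma,W_{11})$, the block $C$ of $z$ has independent $N(0,W_{11}^{-1})$ rows, and the block $T$ is an independent Cholesky factor of a $\mathcal W_{p-k}(n-k,I)$ matrix [11, Theorems 3.2.10 and 3.2.14]. Hence
$$E(C^TC\mid \Gamma,W_{11})=(p-k)W_{11}^{-1},\quad E(C^TT\mid\Gamma,W_{11})=0,\quad E(T^TT)=\operatorname{diag}(Q_{k+1},\dots,Q_p). \tag{6}$$

Let $A_0=A_0(\Gamma)$ be a positive definite $p\times p$ matrix. Put $A=g^{-T}A_0g^{-1}$ and define the nonnegative loss $L_A=L(\hat\Sigma,A^{-1})$. Put $M=z^TA_0z$, and suppose that $\bar M=E(M\mid W_{11})$ is finite. The estimator $\delta=v\bar M^{-1}v^T$ has an expected loss $b=EL_A$ that does not depend on $g$. We suppose that $b<\infty$.

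**Lemma 1.** *For every $\varepsilon>0$ there is a compactly supported probability measure $\mu$ on $\mathcal G$ with the following property. If $g_0\in\mathcal G$, and $g_0^{-1}g\sim\mu$ independently of $\Gamma$, then every estimator satisfies $EL_A\ge b-\varepsilon$.*

*Proof.* Any estimator can be written as $vD(W_{11},v)v^T$, and then $L_A=L(D,M^{-1})$. For compact $K\subset\mathcal G$ let
$$b_K=E\,\inf_D E\big[L(D,M^{-1})\mathbf 1_{z\in K}\mid W_{11}\big].$$
The infimum is attained at $D=E(M\mid W_{11},z\in K)^{-1}$, and it equals
$$P(z\in K\mid W_{11})\log\det E(M\mid W_{11},z\in K)-E(\mathbf 1_{z\in K}\log\det M\mid W_{11}).$$
As $K\uparrow\mathcal G$, this increases to $\log\det\bar M-E(\log\det M\mid W_{11})$, the conditional expected loss of $\delta$. Thus $b_K\uparrow b$. Fix $K$, containing the identity, with $b_K>b-\varepsilon/2$.

Let $\rho$ be a right Haar measure. Solvable groups are amenable, so by the theorem of Emerson and Greenleaf [4], for each $\varepsilon'>0$ there is a compact $U$ with
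$$0<\rho(UK^{-1})\le(1+\varepsilon')\rho(U).$$
Let $\mu$ be the normalized restriction of $\rho$ to $F=UK^{-1}$. Left translation multiplies $\rho$ by a constant, so $\rho(g_0U)/\rho(g_0F)\ge1/(1+\varepsilon')$.

Given $(\Gamma,W_{11},z)$, the matrix $v=gz$ is $\rho$-uniform on $g_0Fz$. This set contains $g_0U$ when $z\in K$. Therefore
$$EL_A\ge\frac1{\rho(g_0F)}\int_{g_0U}E\big[L(D(W_{11},v),M^{-1})\mathbf 1_{z\in K}\big]\rho(dv)\ge\frac{b_K}{1+\varepsilon'} .$$
The lemma follows by taking $\varepsilon'$ small. $\square$

*Proof of Proposition 1a).* The matrix $\delta_d-tS$ is positive semidefinite, so $\delta_d$ satisfies the constraint, and its risk is $R_t$. It remains to prove the lower bound.

Let $k=\#\{i:tq_i>1\}$, so that $k\le p/2$. If $k=0$, then $R_t=R_{JS}$ and there is nothing to prove. Otherwise put
$$a=n+p-k-n/t .$$
Then $a>k-1$ because $tq_k>1$, and $n-a\ge k$ because $n/t\ge p$. We may therefore give $\Gamma$ the matrix beta prior [11, Section 3.3] with density proportional to
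$$(\det\Gamma)^{(a-k-1)/2}\det(I-\Gamma)^{(n-a-k-1)/2},\qquad 0\prec\Gamma\prec I .$$
The density of $\Omega=\Gamma^{-1}$ is then proportional to $(\det\Omega)^{-n/2}\det(\Omega-I)^{(n-a-k-1)/2}$. The likelihood of $W_{11}$ is proportional to $(\det\Omega)^{n/2}\exp\{-\operatorname{tr}(\Omega W_{11})/2\}$. Multiplying the two gives
$$\Omega-I\mid W_{11}\ \sim\ \mathcal W_k(n-a,W_{11}^{-1}).$$

Take $A_0=\operatorname{diag}(\Omega-I,I)$. The first block row of every element of $\mathcal G$ is $(I_k,0)$, so $A=\Sigma^{-1}-\operatorname{diag}(I_k,0)$. Thus
$$L_A=L(\hat\Sigma,\Sigma)-\operatorname{tr}\hat\Sigma_{11}-\log\det(I-\Gamma).$$
By (6) and the identity $n-a+p-k=n/t$,
$$\bar M=\operatorname{diag}\big((n/t)W_{11}^{-1},Q_{k+1},\dots,Q_p\big).$$
Hence $\delta$ is precisely $\delta_d$, whose leading block is $tS_{11}$. It follows that
$$b=R_t-tE\operatorname{tr}\Gamma-E\log\det(I-\Gamma)<\infty .$$

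Let $\hat\Sigma$ satisfy the constraint and have maximum risk $\bar R<\infty$. Since $x\le2h(x)+2$, we have $E\operatorname{tr}(\Sigma^{-1}\hat\Sigma)\le2\bar R+2p$ for every $\Sigma$. Also $\hat\Sigma\preceq\operatorname{tr}(\Sigma^{-1}\hat\Sigma)\,\Sigma$. Lemma 1 and the constraint now give
$$\begin{aligned}\bar R&\ge R_t-\varepsilon+E(\operatorname{tr}\hat\Sigma_{11}-t\operatorname{tr}\Gamma)\\&\ge R_t-\varepsilon-E\operatorname{tr}\hat\Sigma_{22}\\&\ge R_t-\varepsilon-(2\bar R+2p)\,E\operatorname{tr}\Sigma_{22}.\end{aligned}$$
Take $g_0=\operatorname{diag}(I_k,\tau I)$. Since $\Gamma\prec I$ and $\mu$ has compact support, $E\operatorname{tr}\Sigma_{22}=O(\tau^2)$. Let $\tau\to0$ and then $\varepsilon\to0$. $\square$

*Proof of Proposition 1b).* Take $k=0$, $\beta=1/t-q_1>0$ and $A_0=I+\beta e_1e_1^T$. Writing $\sigma_{11}$ and $\hat\sigma_{11}$ for the first entries of $\Sigma$ and $\hat\Sigma$, we have
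$$L_A=L(\hat\Sigma,\Sigma)+\beta\hat\sigma_{11}/\sigma_{11}-\log(1+\beta),\qquad \bar M=\operatorname{diag}(n/t,Q_2,\dots,Q_p).$$
So $\delta$ is the triangular estimator with weights $(t,1/q_2,\dots,1/q_p)$. By (1) and Lemma 1,
$$\bar R(\hat\Sigma)\ge R_{JS}+h(tq_1)-\varepsilon+\beta\{t-E(\hat\sigma_{11}/\sigma_{11})\}.$$
The constraint gives $E(\hat\sigma_{11}/\sigma_{11})\le tE(\operatorname{tr}\Sigma/\sigma_{11})$. With $g_0=\operatorname{diag}(1,\tau I)$, the right side tends to $t$ as $\tau\to0$. $\square$

## Appendix B

In this Appendix we prove Proposition 2. The first lemma replaces the singular term of the unbiased risk estimate by a bound that does not involve $l$.

**Lemma 2.** *Suppose that $r_1\le\dots\le r_p$ and $\sum_ir_il_i=t\sum_il_i$. Then, for every $\nu\ge1$,*
$$2\sum_{i<j}\frac{l_j(r_j-r_i)}{l_i-l_j}\ge2(t-r_1)+\sum_i\eta_i(\nu)(t-r_i).$$

*Proof.* Normalize so that $\sum_il_i=1$. For $1\le m<p$ put
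$$\Delta_m=r_{m+1}-r_m,\qquad\theta_m=\sum_{j>m}l_j,\qquad G_m=\sum_{i\le m<j}\frac{l_j}{l_i-l_j}.$$
The left side is $2\sum_m\Delta_mG_m$, and the constraint reads $\sum_m\Delta_m\theta_m=t-r_1$.

The function $y/(x-y)$ is convex in each variable on $x>y>0$. By Jensen's inequality, $G_m$ does not increase when the first $m$ eigenvalues are replaced by their average, and the remaining ones by theirs. With $\xi=\theta_m/(1-m/p)\in(0,1)$, this gives
$$G_m\ge\Big(1-\frac mp\Big)\frac{m^2\xi}{1-\xi}\ge\Big(1-\frac mp\Big)\{\nu^2\xi-(\nu-m)_+^2\}=\nu^2\theta_m-\frac{B_m}2 .$$
The second inequality is clear for $\nu\le m$. For $\nu>m$ it follows from $m^2/(1-\xi)+\nu^2(1-\xi)\ge2m\nu$. Hence
$$2\sum_m\Delta_mG_m\ge2(t-r_1)+B_0(t-r_1)-\sum_m\Delta_mB_m .$$
Since $\sum_{i>m}\eta_i=B_m$, the last two terms add up to $\sum_i\eta_i(t-r_i)$. $\square$

We next record the behavior of the $\eta_i$. The derivative $B_m'(\nu)=4(1-m/p)(\nu-m)_+$ is nonincreasing and convex in $m=0,\dots,p$. Therefore $\eta_1'\ge\dots\ge\eta_p'\ge0$, and $\eta_1'>0$. Since $\eta_i(1)=0$, we also have $\eta_1\ge\dots\ge\eta_p\ge0$. Finally, $\eta_p\to\infty$ as $\nu\to\infty$.

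**Lemma 3.** *For $n\ge p\ge2$ and $\nu\ge1$,*
$$\Psi:=\sum_i\Big\{\log\Big(1+\frac{\eta_i}{Q_i}\Big)-\frac{\eta_i}{Q_1}\Big\}\le0 .$$

*Proof.* Since $Q_i=Q_1-2(i-1)$,
$$Q_1^2\Psi=-\sum_i\int_{-2(i-1)}^{\eta_i-2(i-1)}\frac{Q_1x}{Q_1+x}\,dx .$$
The integrand is nondecreasing in $Q_1$, and the limits do not involve $n$. It therefore suffices to treat $n=p$. Put
$$P=p-\tfrac12,\qquad x_i=\frac{\eta_i}{2(p-i)+1},\qquad Y=\frac{\nu^2-1}P .$$
We must show that $\sum_i\log(1+x_i)\le Y$. With $u_m=p-m$ and $w_m=(\nu-m)_+$, summation by parts gives
$$\sum_ix_i=Y+X,\qquad X=\frac1p\sum_{m=1}^{p-1}\frac{4u_mw_m^2}{4u_m^2-1}. \tag{7}$$

*Case 1: $1\le\nu\le2$.* Let $f=\nu-1$. If $p\ge3$, then
$$X=\frac{f^2}{P^2}\Big(1+\frac1{p(2p-3)}\Big)\le\frac{10f^2}{9P^2}.$$
Also $x_1\ge x:=2f/P$ and $x\le4/5$. Thus
$$x_1-\log(1+x_1)\ge x-\log(1+x)\ge\frac{x^2}{2(1+x)}\ge\frac{10f^2}{9P^2}.$$
The claim follows from (7) and $\log(1+x_i)\le x_i$ for $i\ge2$.

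If $p=2$, then $(1+x_1)(1+x_2)=(1+f/3)(1+f)(1+f^2)$ and $Y=f/3+(f+2f^2/3)$. The claim follows from $1+f/3\le e^{f/3}$ and
$$e^{f+2f^2/3}\ge1+f+\tfrac76f^2+\tfrac56f^3\ge(1+f)(1+f^2).$$

*Case 2: $2<\nu\le p$.* Let $N=\lceil\nu\rceil$ and $f=\nu+1-N\in(0,1]$. We have $w_m/u_m\le(\nu-1)/(p-1)$ and $u_m/(4u_m^2-1)\le1/3$. Hence
$$\sum_m\frac{w_m}{4u_m^2-1}\le\frac{\nu-1}3 .$$
In addition,
$$\sum_mw_m=\frac{\nu(\nu-1)+f(1-f)}2\le\frac{(\nu-1)(\nu+f)}2 .$$
Write the summand in (7) as $(w_m/u_m)\{w_m+w_m/(4u_m^2-1)\}$. Then
$$X\le\frac{(\nu-1)^2(\nu+f+2/3)}{2p(p-1)}\le\frac{(\nu-1)^2(\nu+f+1)}{2P^2}\le\frac{Y^2}{2N}.$$
The second inequality uses $P^2/\{p(p-1)\}=1+1/\{4p(p-1)\}$ and $(p+2)/\{4p(p-1)\}<1/3$ for $p\ge3$. The third uses $N(\nu+1+f)\le(\nu+1)^2$.

At most $N$ of the $x_i$ are nonzero, so concavity gives
$$\sum_i\log(1+x_i)\le N\log\Big(1+\frac YN+\frac{Y^2}{2N^2}\Big)\le Y .$$

*Case 3: $\nu\ge p$.* Put $s=\nu/p-1$, $v_i=(p-i+\frac12)/p$ and $\zeta=1/(2p)-1/p^2\ge0$. Expanding $\eta_i$ gives
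$$1+x_i=\alpha_i+\frac{s^2}{v_i},\qquad\alpha_i=1+3v_i+4s+\frac1{4p^2v_i}-\frac{\mathbf 1_{i=1}}P .$$
Each $\alpha_i$ is at least $1+4s$, and their average is at most $\frac52+4s+\zeta$. With $c=s^2/(1+4s)$, we therefore have $1+x_i\le\alpha_i(1+c/v_i)$.

Apply Jensen's inequality to the first factor, and the midpoint inequality for convex functions to the second. This yields
$$\frac1p\sum_i\log(1+x_i)\le\log\tfrac52+\tfrac85s+\zeta+\int_0^1\log\Big(1+\frac cv\Big)dv .$$
The integral equals $\log(1+c)+c\log(1+1/c)$, which is concave in $c$. Its tangent at $c=1/19$ bounds it by $\log\frac{20}{19}+3c$, because $\log20<3$.

Now $\log\frac{50}{19}<1$. Moreover $3c\le\frac25s+s^2$, since this is equivalent to $s^2\le s+10s^3$. Hence the average is at most $(1+s)^2+\zeta$. Finally,
$$\frac Yp-(1+s)^2=\frac1P\Big(\frac{(1+s)^2}2-\frac1p\Big)\ge\zeta .\qquad\square$$

*Proof of Proposition 2.* Since $t_*\le t\le1$, we have $t=d_1\le\dots\le d_p$ and $d_p>1\ge t$. Thus $r_1\le\dots\le r_p$, with $r_1<r_p$.

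The left side of (5) exceeds the right side at $\nu=1$, has a negative derivative, and tends to zero as $\nu\to\infty$. So $\nu(l)$ exists, is unique, and is continuously differentiable. It is bounded uniformly in $l$, because $r_p(\nu)<t$ for large $\nu$. Differentiating (5) gives
$$l_i\frac{\partial r_i}{\partial l_i}=\omega_i(t-r_i),\qquad\omega_i=\frac{l_ir_i'(\nu)}{\sum_jl_jr_j'(\nu)} .$$
The $\omega_i$ are nonnegative and sum to one. Consequently,
$$\sum_il_i\frac{\partial r_i}{\partial l_i}\le t-r_1. \tag{8}$$

*Risk before isotonization.* Let $\tilde\Sigma=H\operatorname{diag}(r_il_i)H^T$. The Stein–Haff identity [14, 5, 12] gives $R(\tilde\Sigma,\Sigma)=R_S+E\hat U$, where
$$\hat U=\sum_i(q_ir_i-1-\log r_i)+\frac2n\sum_il_i\frac{\partial r_i}{\partial l_i}-\frac2n\sum_{i<j}\frac{l_j(r_j-r_i)}{l_i-l_j}.$$
The identity is an integration by parts against the density of $l$. It is valid here because $\log r_i$ and $l_i\,\partial r_i/\partial l_i$ are bounded. Indeed, $l_i$ times the density vanishes at the endpoints of the range of $l_i$, and the factors $l_i-l_j$ of the density make the last sum integrable.

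Put $y_i=\eta_i/n$. By (8) and Lemma 2,
$$\hat U\le\sum_i\{(q_i+y_i)r_i-1-\log r_i-ty_i\}.$$
Since $q_i\ge1/d_i$ and $r_i\le d_i$,
$$(q_i+y_i)r_i=1+(q_i-1/d_i)r_i\le q_id_i .$$
Also $-\log r_i=-\log d_i+\log(1+d_iy_i)$. By (1), it follows that
$$R_S+\hat U\le R_t+\sum_i\{\log(1+d_iy_i)-ty_i\}.$$
For fixed $y_i\ge0$, the function $\log\{1+\max(t,1/q_i)y_i\}-ty_i$ is nonincreasing in $t$. The last sum is therefore at most its value at $t=t_*$. That value is $\Psi$, which is nonpositive by Lemma 3. Hence $R(\tilde\Sigma,\Sigma)\le R_t$ for every $\Sigma$.

*Isotonization.* This step does not increase the risk, by the following argument of Sheena and Takemura [13]. Let $H_i$ be the columns of $H$, and put $a_i=E(H_i^T\Sigma^{-1}H_i\mid l)$. Given $l$, the density of $H$ is proportional to $\exp(-\frac n2\sum_il_iH_i^T\Sigma^{-1}H_i)$. Pairing $H$ with the matrix in which columns $i$ and $i+1$ are exchanged shows that $a_i\le a_{i+1}$.

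The partial sums of $\hat\lambda$ form the least concave majorant of the partial sums of $(r_il_i)$, and the totals agree. Summation by parts gives $\sum_ia_i\hat\lambda_i\le\sum_ia_ir_il_i$. Averaging within blocks cannot decrease the determinant. Thus $R(\hat\Sigma_t,\Sigma)\le R(\tilde\Sigma,\Sigma)\le R_t$.

*Conclusion.* Parts a) and b) follow from the construction, and d) then follows from Proposition 1a). For c), note that $r_i-t$ is nondecreasing, with $r_1<t<r_p$. So (5) implies
$$\sum_{i\le J}r_il_i<t\sum_{i\le J}l_i\qquad(1\le J<p).$$
The right side is strictly concave in $J$. The strict inequality therefore persists when the left side is replaced by its least concave majorant. $\square$

## Appendix C

*Proof of Proposition 3.* Let $\Sigma=\operatorname{diag}(\tau,\tau^2,\dots,\tau^p)$ and $S=\Sigma^{1/2}Z\Sigma^{1/2}$, where $nZ\sim\mathcal W_p(n,I)$. Let $\tau\to0$ with $Z$ fixed.

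By the min–max principle, $l_i/\tau^i$ lies between the extreme eigenvalues of $Z$. Hence $l_{i+1}/l_i\to0$. By (2), $\tilde\lambda_i^\kappa/l_i\to c_i$, where $c_1=1-\kappa/n$ and $c_i=1+(i-1)/n$ for $i\ge2$. In particular, no pooling occurs for small $\tau$.

The matrix $F=\Sigma^{-1/2}H\operatorname{diag}(l)^{1/2}$ satisfies $FF^T=Z$, and $F_{ji}^2\le l_i/\tau^j\to0$ for $j<i$. Up to the signs of its columns, $F$ therefore converges to the Cholesky factor $V_Z$ of $Z$. Thus
$$L(\hat\Sigma^\kappa,\Sigma)\to L\big(V_Z\operatorname{diag}(c)V_Z^T,I\big).$$
Fatou's lemma and (1) give $\bar R(\hat\Sigma^\kappa)\ge R_{JS}+\sum_ih(q_ic_i)$. The term $i=1$ is nonnegative and may be dropped. $\square$
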